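# The Exact Threshold for Certifying Bounded Kurtosis

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine for which values a kurtosis bound has a sum-of-squares proof whose degree and constant do not depend on the dimension. The threshold is the Gaussian value $3$. Suppose a random vector in $\mathbb R^d$ has kurtosis at most $3$ in every direction, and assume nothing else. Then kurtosis at most $5$ is certifiable in degree $4$, and for $0<\eta\le1$ kurtosis at most $3+\eta$ is certifiable in degree $O(\eta^{-21})$, for every $d$. For each $\kappa>3$ and each fixed degree, there are vectors of kurtosis at most $\kappa$ whose best certifiable bound grows as a power of $d$.

The positive half rests on a dimension-free form of Reznick's theorem for quartics. If $p$ is a nonnegative quartic form and $\lambda$ is the top eigenvalue of its catalecticant, then $|u|^{2N}(p+\eta\lambda|u|^4)$ is a sum of squares for some $N=O(\eta^{-21})$, in any number of variables. The threshold is also computational. Given the moment tensor, kurtosis at most $3$ can be distinguished from kurtosis at least $3+\eta$ in polynomial time for fixed $\eta$. Under the Exponential Time Hypothesis, this is impossible for any two fixed levels above $3$.

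## 1 Introduction

In one variable, a kurtosis bound can be used without loss. Li, Han, Jiang and Gao (2026) describe the largest possible value $V_1(t,\kappa)$ of $\mathbb P(X\ge t)$ for a standardized variable with $\mathbb EX^4\le\kappa$, and their proofs are sums of squares of degree at most four.

High-dimensional estimation needs such bounds in all directions at once. For a centered $X\in\mathbb R^d$, the relevant quantity is
$$\kappa(X)=\sup_{u\ne0}\frac{\mathbb E\langle u,X\rangle^4}{(\mathbb E\langle u,X\rangle^2)^2}.$$
A bound on $\kappa(X)$ is not enough for the sum-of-squares estimators of Kothari and Steurer (2017) or Klivans, Kothari and Meka (2018). They require the bound to be *certifiable*, meaning that it has a sum-of-squares proof in the variable $u$. Li et al. add the same hypothesis when they pass to vectors (their Proposition 5.4), and they propose to study proof degree in several variables. We ask when the extra hypothesis is redundant:

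> *for which $\kappa$ does $\kappa(X)\le\kappa$ by itself have a proof of bounded degree, in all dimensions?*

**The threshold.** Let $\kappa_D(X)$ be the best kurtosis bound provable in degree $D$ (Definition 2.1). There are two regimes.

- **Up to the Gaussian value.** If $\kappa(X)\le3$, then $\kappa_4(X)\le5$ and $\kappa_D(X)\le\kappa(X)+O(D^{-1/21})$, uniformly in $d$.
- **Above it.** If $\kappa>3$, then $\kappa_D(X)$ is unbounded over vectors with $\kappa(X)\le\kappa$, for every fixed $D$.

Thus at $\kappa=3$ bounded degree loses arbitrarily little, while at $\kappa=3.001$ it can fail to prove any constant.

| work | hypothesis on isotropic $X$ | certified kurtosis | degree |
|---|---|---|---|
| Kothari–Steinhardt (2017) | Poincaré constant $C_P$ | $1+4C_P$ | $4$ |
| Diakonikolas et al. (2025) | $s$-subgaussian | $O(s^4)$ | $4$ |
| Letwin (2026), Storozhenko (2026) | log-concave | $9$ | $4$ |
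| Hopkins–Tiegel (2026) | $\kappa(X)\le\kappa$ | $O(\kappa\sqrt d)$ | $O(1)$ |
| Reznick (1995), Fang–Fawzi (2021) | $\kappa(X)\le\kappa$ | $(1+\eta)\kappa$ | $O_\eta(d)$ |
| **this paper** | $\kappa(X)\le3$ | $5$ | $4$ |
| **this paper** | $\kappa(X)\le3$ | $\kappa(X)+\eta$ | $O(\eta^{-21})$ |

*Table 1. The first three hypotheses force all moments to be finite. Ours restricts no moment beyond the fourth.*

**The mechanism.** The degree-four bound is elementary. The form $p(u)=3|u|^4-\mathbb E\langle u,X\rangle^4$ is nonnegative, and the constant $3$ exactly cancels the one term of its catalecticant that grows with $d$.

The main work is to make the loss tend to zero. We show that a nonnegative quartic with bounded catalecticant can be approximated by one whose tensor has two more bounded flattenings. We then show that pseudo-expectations of such quartics can be rounded at a dimension-free rate.

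**Related work.** The general convergence theorems on the sphere (Reznick, 1995; Fang and Fawzi, 2021) use a degree that grows with $d$. Two earlier results measure the error in a spectral norm, as we do, with degree logarithmic or polylogarithmic in the dimension. Barak et al. (2012, Theorem 2.3) treat sums of fourth powers. Barak, Kelner and Steurer (2014) treat forms with nonnegative *coefficients*. Our hypothesis is nonnegativity of *values*.

The closest work in method is that of Jeronimo, Wu and Xu (2026). They round an eigenvector of a symmetric-tensor relaxation by maximizing its overlap with a tensor power, and they obtain a dimension-free de Finetti theorem for objectives of bounded Frobenius norm. That norm is too large here: it equals $2\sqrt d$ for the form $p$ of a uniform sign vector. Our Lemma B.1 uses their argmax idea, with a second variable carrying a quartic penalty.

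We also use correlation rounding (Barak, Raghavendra and Steurer, 2011) and the fourth-moment approach to the noncommutative Khintchine inequality (see Haagerup and Musat, 2007). The negative half of the threshold combines known ideas: the absence of uniform denominators (Reznick, 2005), tensor powers of $2\to4$ norms (Barak et al., 2012), and addition of Gaussian noise.

**Contributions.**

- **(Threshold.)** Theorem 3.1 locates the transition at $\kappa=3$.
- **(Nonnegative quartics.)** Theorem 3.2 gives certificates whose degree is independent of the number of variables.
- **(Applications.)** Section 5 treats directional tails, quadratic forms, kurtosis testing and the $2\to4$ norm.

**Organization.** Section 2 fixes definitions, Section 3 states the theorems, and Section 4 states the three tools behind them. Sections 5 and 6 contain applications and discussion. Appendix A collects standard facts, and Appendix B gives the full proofs.

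## 2 Setup: kurtosis, certificates, and flattenings

**Notation.** We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_q$ for the Schatten norm. The letter $C$ denotes universal constants. Random vectors $X$ are centered, with finite fourth moments and nonsingular covariance $\Sigma$. The degree $D\ge4$ is always even.

**Definition 2.1 (Certifiable kurtosis).** $\kappa_D(X)$ is the least $\kappa$ for which
$$(u^\top\Sigma u)^{D/2-2}\,\bigl(\kappa\,(u^\top\Sigma u)^2-\mathbb E\langle u,X\rangle^4\bigr)$$
is a sum of squares of polynomials in $u$.

The case $D=4$ is the usual notion. Both $\kappa(X)$ and $\kappa_D(X)$ are invariant under invertible linear maps, so we may take $X$ isotropic, that is, $\Sigma=I$.

**Pseudo-expectations.** Let $\mathcal P_k$ be the space of restrictions to the unit sphere of real polynomials of degree at most $k$. A *pseudo-expectation of degree $D$* is a linear functional $\tilde{\mathbb E}$ on $\mathcal P_D$ with $\tilde{\mathbb E}1=1$ and $\tilde{\mathbb E}g^2\ge0$ for $g\in\mathcal P_{D/2}$.

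**Lemma 2.2 (Duality).** For a quartic form $f$, the form $|u|^{D-4}f$ is a sum of squares if and only if $\tilde{\mathbb E}f\ge0$ for all pseudo-expectations of degree $D$.

*Proof.* Necessity is immediate. Suppose the form is not a sum of squares. The cone of sums of squares is closed, so some functional on forms of degree $D$ is nonnegative on squares and negative on $|u|^{D-4}f$. Add a small multiple of the spherical average and rescale, so that its value at $|u|^D$ is $1$. Extend it to $\mathcal P_D$ by homogenizing even functions and sending odd functions to zero. Then $\tilde{\mathbb E}g^2=\tilde{\mathbb E}g_{\rm even}^2+\tilde{\mathbb E}g_{\rm odd}^2\ge0$, while $\tilde{\mathbb E}f<0$. ∎

**Catalecticants and flattenings.** Each quartic form is $p(u)=T(u,u,u,u)$ for a unique symmetric tensor $T$. For a matrix $A$, put $T[A]_{ij}=\sum_{k,l}T_{ijkl}A_{kl}$. The *catalecticant* of $p$ is the self-adjoint map $A\mapsto T[A]$ on symmetric matrices. Its top eigenvalue is
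$$\lambda(p)=\max\{\langle A,T[A]\rangle:\ A=A^\top,\ |A|=1\}.$$

A *flattening* of a 4-tensor $S$, symmetric or not, is the matrix obtained by dividing its indices into a row group and a column group. We set
$$\|S\|_\flat=\max\bigl\{\|S_{12|34}\|,\ \|S_{3|124}\|,\ \|S_{4|123}\|\bigr\}.$$

## 3 Main results

Throughout, $\varepsilon_D=\min\{1,C_0D^{-1/21}\}$, where $C_0$ is a sufficiently large universal constant.

### 3.1 The threshold

**Theorem 3.1 (Certifiability of bounded kurtosis).** Let $D\ge4$ be even.

**(I)** In every dimension, $\kappa(X)\le3$ implies
$$\kappa_D(X)\le\bigl(1+\tfrac23\varepsilon_D\bigr)\kappa(X)\le\kappa(X)+2\varepsilon_D .$$
More generally, every $X\in\mathbb R^d$ with $\kappa=\kappa(X)$ satisfies
$$\kappa_D(X)\le\kappa+\tfrac13\varepsilon_D\bigl(2\kappa+(\kappa-3)_+d\bigr).$$

**(II)** There is $c_D>0$ such that, for every $\kappa>3$ and every $d=4^n$ with $n\ge1$, some $X\in\mathbb R^d$ has
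$$\kappa(X)\le\kappa\qquad\text{and}\qquad\kappa_D(X)\ge\min\{\kappa-3,1\}\,d^{c_D}.$$

**(III)** Some $X\in\mathbb R^4$ has $\kappa(X)\le3<\kappa_D(X)$.

*Proof sketch.* Part (I) is Theorem 3.2 applied to $\kappa|u|^4-\mathbb E\langle u,X\rangle^4$. Parts (II) and (III) start from a nonnegative quartic in four variables that has no proof of degree $D$. Perturbing the Gaussian moments by it gives (III). Tensor powers enlarge its gap, and Gaussian noise brings the true kurtosis close to $3$, which gives (II). See Appendix B.6.

**Reading the threshold.** Part (III) shows that the error in (I) cannot be zero at any fixed degree. Every $X$ has $\kappa(X)\ge3d/(d+2)$, so a fixed bound below $3$ also bounds the dimension. Hence $3$ is the only value for which the class contains vectors of every dimension and still has dimension-free certificates.

### 3.2 Nonnegative quartics

**Theorem 3.2 (A dimension-free Reznick theorem).** Let $p$ be a nonnegative quartic form in any number of variables. Let $p_{\max}$ be its maximum on the unit sphere, and put $\lambda=\lambda(p)$. For every even $D\ge4$, both
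$$|u|^{D-4}\bigl(p+\varepsilon_D\lambda|u|^4\bigr)\qquad\text{and}\qquad|u|^{D-4}\bigl((p_{\max}+\varepsilon_D\lambda)|u|^4-p\bigr)$$
are sums of squares.

*Proof sketch.* Fix a pseudo-expectation and cut $T$ into blocks along the dyadic eigenspaces of $\tilde{\mathbb E}uu^\top$. Blocks that join distant scales contribute little. The other blocks can be damped to a tensor of bounded $\flat$-norm, which we round to a true random vector. The same estimates undo the damping for that vector. See Appendix B.5.

## 4 The method: positivity, damping, and rounding

In the first two lemmas, $p$ is a nonnegative quartic with tensor $T$ and $\lambda(p)\le1$. Let $W_1,\dots,W_4$ be nonzero subspaces, not necessarily distinct, with orthogonal projections $P_s$ and dimensions $n_s$. Put
$$\nu=(n_1n_2n_3n_4)^{1/4}.$$

The first lemma turns nonnegativity into a trace-norm estimate.

**Lemma 4.1 (Positivity).**

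(a) The catalecticant of $p$ has operator norm at most $1$.

(b) If $g_1,g_2$ are independent standard Gaussian vectors on $W_1,W_2$, then
$$\mathbb E\|P_3\,T[g_1g_2^\top]\,P_4\|_1\le18\nu.$$

Part (a) alone permits a block with all sides $n$ to have squared Frobenius norm of order $n^2$. Part (b) reduces this to order $n$, after a mild change in two of the four slots.

**Lemma 4.2 (Damping).** For each $\tau\ge1$ there are symmetric contractions $A_3$ on $W_3$ and $A_4$ on $W_4$ such that the tensor
$$S(v_1,v_2,v_3,v_4)=T(P_1v_1,P_2v_2,A_3P_3v_3,A_4P_4v_4)$$
satisfies
$$\|S\|_\flat\le\tau,\qquad|S|^2\le54\nu\tau,\qquad|I_{W_s}-A_s|^2\le54\nu/\tau\quad(s=3,4).$$

The last tool needs neither symmetry nor nonnegativity.

**Proposition 4.3 (Rounding).** Let $S$ be a 4-tensor and $f(u)=S(u,u,u,u)$. Let $\tilde{\mathbb E}$ have degree at least $4N+4$, where $N\ge1$. There is a finitely supported random vector $m$ in the unit ball with
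$$\mathbb Emm^\top\preceq\tilde{\mathbb E}uu^\top,\qquad|\tilde{\mathbb E}f-\mathbb Ef(m)|\le24\,\|S\|_\flat\,N^{-1/4}.$$

## 5 Applications

The proofs are in Appendix B.7.

**Directional tails.** Li et al. bound tails by polynomials $q=q_0+q_1x+q_2x^2+q_4x^4$ with $q\ge\mathbf 1_{[t,\infty)}$ and $q_4\ge0$. Such a polynomial is *optimal* if $q_0+q_2+q_4\kappa=V_1(t,\kappa)$. For $\kappa\le3$, bounded-degree proofs approach their sharp constant in all directions at once, with no certifiability hypothesis.

**Corollary 5.1.** Let $X$ be isotropic with $\kappa(X)\le\kappa\le3$, and let $q$ be optimal for $(t,\kappa)$. Every pseudo-expectation of degree $D$ in $u$ satisfies
$$\tilde{\mathbb E}\,\mathbb E\,q(\langle u,X\rangle)\le V_1(t,\kappa)+2q_4\varepsilon_D.$$

**Quadratic forms.** For $\kappa(X)\le3$, Theorem 3.1 supplies the certifiable fourth-moment hypothesis of sum-of-squares estimation, with constant $5$. A stronger variance inequality also holds.

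**Corollary 5.2.** If $X$ is isotropic and $\kappa(X)\le3$, then $\operatorname{Var}(X^\top AX)\le4|A|^2$ for every symmetric $A$.

**Testing kurtosis.** The transition is not specific to sums of squares.

**Corollary 5.3.** Let the input be the fourth-moment tensor of an isotropic $X$, with rational entries.

(i) For fixed $\eta>0$, one can distinguish $\kappa(X)\le3$ from $\kappa(X)\ge3+\eta$ in polynomial time.

(ii) Assume the Exponential Time Hypothesis. For fixed $3<\kappa<M$, no polynomial-time algorithm distinguishes $\kappa(X)\le\kappa$ from $\kappa(X)\ge M$.

**The $2\to4$ norm.** Let $A$ have rows $a_i$, so that $\|A\|_{2\to4}^4=\max_{|u|=1}\sum_i\langle a_i,u\rangle^4$.

**Corollary 5.4.** The degree-$D$ relaxation of $\|A\|_{2\to4}^4$ has additive error at most
$$\varepsilon_D\,\bigl\|(\langle a_i,a_j\rangle^2)_{ij}\bigr\|\le\varepsilon_D\,\|A\|^2\max_i|a_i|^2.$$

Barak et al. (2012, Theorem 2.3) obtain error $\eta\|A\|^2\max_i|a_i|^2$ with a degree logarithmic in the dimension. Here the degree depends only on $\eta$, though with a worse exponent. For algorithms based on nets, see Brandão and Harrow (2015).

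## 6 Discussion

**What the threshold says.** The earlier dimension-free certificates in Table 1 come from strong concentration or from convexity. Theorem 3.1 gives a different source: the value of the kurtosis bound itself. It also shows that this source is exhausted exactly at the Gaussian value.

**Limitations.** We do not claim that the exponent $1/21$ or the degree-four constant $5$ is optimal. In fixed degree, $\kappa_D$ stays bounded when $\kappa-3=O(1/d)$ and can diverge when $(\kappa-3)d^{c_D}\to\infty$. We do not determine the exact width of this window. All statements concern population moments.

**Open directions.** (i) Does Theorem 3.2 extend to nonnegative forms of higher even degree? (ii) Can the nonnegativity assumption be dropped from its upper bound? (iii) What is the supremum of $\kappa_4(X)$ over $\kappa(X)\le3$?

# Appendix

## A External and auxiliary facts

**Fact A.1 (Hilbert, 1888).** Some nonnegative quartic form in four variables is not a sum of squares.

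*Used in:* Theorem 3.1(II) and (III).

**Fact A.2 (Barak et al., 2012, Theorem 2.5 and Section 3).** Under the Exponential Time Hypothesis, no polynomial-time algorithm approximates the $2\to4$ norm within a constant factor. Unconditionally, for fixed $D$, the maximum of $\tilde{\mathbb E}f$ over pseudo-expectations of degree $D$ can be computed to any fixed accuracy in polynomial time.

*Used in:* Corollary 5.3 only.

**Fact A.3.** Let $\Phi$ be a positive linear map between complex matrix algebras. Suppose $\Phi(I)\preceq I$ and $\operatorname{tr}\Phi(A)\le\operatorname{tr}A$ for $A\succeq0$. Then $|\Phi(A)|\le|A|$ for $A\succeq0$.

*Proof.* Take spectral decompositions $A=\sum s_iE_i$ and $\Phi(A)=\sum t_jF_j$ into rank-one projections. Then $t_j=\sum_is_i\operatorname{tr}(F_j\Phi(E_i))$. The coefficient matrix is nonnegative, with row and column sums at most $1$, so it is an $\ell_2$ contraction. ∎

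**Fact A.4.** For real matrices $M_i$ and independent standard Gaussians $\gamma_i$,
$$\mathbb E\Bigl\|\sum_i\gamma_iM_i\Bigr\|_4^4\le\|M_{\rm row}\|_4^4+2\|M_{\rm col}\|_4^4,$$
where $M_{\rm row}$ and $M_{\rm col}$ are the block row and block column formed by the $M_i$.

*Proof.* By Wick's formula, the left side equals
$$\Bigl|\sum_iM_iM_i^\top\Bigr|^2+\Bigl|\sum_iM_i^\top M_i\Bigr|^2+\sum_{i,j}\operatorname{tr}\bigl((M_iM_j^\top)^2\bigr).$$
The last sum is at most $\sum_{i,j}|M_iM_j^\top|^2=|\sum_iM_i^\top M_i|^2$. ∎

## B Deferred proofs

### B.1 Positivity: proof of Lemma 4.1

For $A\succeq0$ and $g\sim N(0,A)$, Wick's formula gives
$$3\langle A,T[A]\rangle=\mathbb Ep(g)\ge0.\tag{B.1}$$

**(a)** Write a symmetric matrix as $A=A_+-A_-$, with $A_\pm$ its positive and negative parts. Put $A'=A_++A_-$. The parallelogram identity and (B.1) give
$$\langle A,T[A]\rangle=2\langle A_+,T[A_+]\rangle+2\langle A_-,T[A_-]\rangle-\langle A',T[A']\rangle\ge-|A'|^2=-|A|^2.$$
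This proves (a). Since $T$ is symmetric and $T[\cdot]$ vanishes on antisymmetric matrices, all three $2|2$ flattenings of $T$ have norm at most $1$.

**(b)** Fix $x$ and let $Y=T[xx^\top]_-$. Applying (B.1) to $xx^\top+Y$ gives $0\le p(x)-2|Y|^2+|Y|^2$. Hence
$$|T[xx^\top]_-|^2\le p(x).\tag{B.2}$$

Set
$$\Gamma=n_1^{-1/2}P_1+n_2^{-1/2}P_2,\qquad\Delta=n_3^{-1/2}P_3+n_4^{-1/2}P_4,$$
so that $|\Gamma|,|\Delta|\le2$. Let $g,g'$ be independent $N(0,\Gamma)$ vectors, and put $H=T[gg^\top]$. Then
$$\|\Delta^{1/2}H\Delta^{1/2}\|_1\le\langle\Delta,H_++H_-\rangle=\langle\Delta,H\rangle+2\langle\Delta,H_-\rangle.$$
By (a), (B.2) and (B.1), the expectation of the right side is at most
$$|\Delta||\Gamma|+2|\Delta|\sqrt{\mathbb Ep(g)}\le(1+2\sqrt3)|\Delta||\Gamma|\le18.$$

The vectors $h_\pm=(g\pm g')/\sqrt2$ have the same law as $g$, and $T[gg'^\top]=\frac12(T[h_+h_+^\top]-T[h_-h_-^\top])$. Therefore
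$$\mathbb E\|\Delta^{1/2}T[gg'^\top]\Delta^{1/2}\|_1\le18.$$

We can realize $g$ as $n_1^{-1/4}g_1$ plus independent centered noise, and $g'$ likewise from $n_2^{-1/4}g_2$. Jensen's inequality removes the noise. For $s=3,4$ we have $n_s^{-1/2}P_s\preceq\Delta$, so $n_s^{-1/4}P_s$ is a contraction times $\Delta^{1/2}$. These two observations give $\nu^{-1}\mathbb E\|P_3T[g_1g_2^\top]P_4\|_1\le18$. ∎

### B.2 Damping: proof of Lemma 4.2

Choose orthonormal bases $(e_i)$ of $W_1$ and $(e'_j)$ of $W_2$. Regard $T_{ij}=P_3T[e_ie_j'^\top]P_4$ as a map from $W_4$ to $W_3$. Over positive definite operators $\Delta_3$ on $W_3$ and $\Delta_4$ on $W_4$, maximize
$$\sum_{s=3,4}(\log\det\Delta_s-\operatorname{tr}\Delta_s)-\tau^{-2}\sum_{i,j}\operatorname{tr}(\Delta_3T_{ij}\Delta_4T_{ij}^\top).$$
The subtracted term is nonnegative. The first sum tends to $-\infty$ when an eigenvalue tends to $0$ or $\infty$. So a maximizer exists.

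Put $A_s=\Delta_s^{1/2}$ and $S_{ij}=A_3T_{ij}A_4$. The stationarity equations, conjugated by $A_s$, read
$$\sum_{i,j}S_{ij}S_{ij}^\top=\tau^2(I-\Delta_3),\qquad\sum_{i,j}S_{ij}^\top S_{ij}=\tau^2(I-\Delta_4).\tag{B.3}$$
Thus $0\prec A_s\preceq I$, and the flattenings $3|124$ and $4|123$ of $S$ have norm at most $\tau$. Its three $2|2$ flattenings have norm at most $1$, because those of $T$ do. In particular $\|S\|_\flat\le\tau$.

Let $F=|S|^2$ and $Z=\sum\gamma_i\gamma'_jS_{ij}$, with independent standard Gaussians $\gamma_i,\gamma'_j$. Then $\mathbb E|Z|^2=F$, and $\mathbb E\|Z\|_1\le18\nu$ by Lemma 4.1.

Apply Fact A.4 first in $\gamma$ and then in $\gamma'$. This bounds $\mathbb E\|Z\|_4^4$ by a combination, of total weight $9$, of $\|\cdot\|_4^4$ for the four flattenings $3|124$, $13|24$, $23|14$ and $123|4$. Each has operator norm at most $\tau$ and squared Frobenius norm $F$. Hence $\mathbb E\|Z\|_4^4\le9\tau^2F$. Hölder's inequality now gives
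$$F^3\le(\mathbb E\|Z\|_1)^2\,\mathbb E\|Z\|_4^4\le(18\nu)^2\cdot9\tau^2F,$$
so $F\le54\nu\tau$.

Finally, $(1-\sqrt t)^2\le1-t$ on $[0,1]$. Taking traces in (B.3) yields
$$|I-A_s|^2\le\operatorname{tr}(I-\Delta_s)=F/\tau^2\le54\nu/\tau.\qquad∎$$

### B.3 An operator inequality

Call a finite family of real symmetric $d\times d$ matrices $(B_\alpha)$ *admissible* if
$$\sum_\alpha B_\alpha^2\preceq I\qquad\text{and}\qquad\sum_\alpha\langle B_\alpha,A\rangle^2\le|A|^2\ \text{ for all real }A.$$
The second condition is equivalent to $|\sum c_\alpha B_\alpha|\le|c|$ for all real or complex $c$. Write $B^{(i)}$ for the action of $B$ on the $i$th tensor factor.

**Lemma B.1.** Let $(B_\alpha)$ be admissible, with no common kernel. Let $K$ and $M_\alpha$ be symmetric operators on a finite-dimensional real Hilbert space $\mathcal H$, and suppose that
$$K+\tfrac12\sum_\alpha(M_\alpha-w_\alpha I)^2\succeq0\quad\text{for every real vector }w.\tag{B.4}$$
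Then, on $\mathcal H\otimes\operatorname{Sym}^N(\mathbb R^d)$,
$$H:=\Bigl(K+\sum_\alpha M_\alpha^2\Bigr)\otimes I-\frac2N\sum_{\alpha,i}M_\alpha\otimes B_\alpha^{(i)}+\frac1{N^2}\sum_\alpha\sum_{i\ne j}I\otimes B_\alpha^{(i)}B_\alpha^{(j)}\ \succeq\ -\frac{61}{\sqrt N}\,I.$$

*Proof.* We complexify, with inner products linear in the second argument. Hypothesis (B.4) is preserved.

*Step 1: a quartic penalty.* For $y\in\mathbb C^d$, let $\mathbf B(y)$ be the matrix with columns $B_\alpha y$. Put $h(y)=\|\mathbf B(y)\|_4^4$. Admissibility gives $|\mathbf B(y)|\le|y|$. Since there is no common kernel, $h(y)>0$ for $y\ne0$.

Let $Y=\mathbf B(y)$ and $V=\mathbf B(v)$. For real $t$, the coefficient of $t^2$ in $h(y+tv)$ is
$$2|Y^*V|^2+|YV^*+VY^*|^2\ \le\ 2|Y^*V|^2+4|VY^*|^2=v^*Gv.$$
Here $G=2\Phi(YY^*)+4\Phi'(Y^*Y)$, where
$$\Phi(A)=\sum_\alpha B_\alpha AB_\alpha,\qquad\Phi'(A)=\sum_{\alpha,\beta}A_{\beta\alpha}B_\alpha B_\beta.$$

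Both maps satisfy the hypotheses of Fact A.3. Indeed, both send $I$ to $\sum B_\alpha^2$, and
$$\operatorname{tr}\Phi(A)=\operatorname{tr}\Bigl(A\sum B_\alpha^2\Bigr),\qquad\Phi'(cc^*)=\Bigl(\sum c_\alpha B_\alpha\Bigr)^*\Bigl(\sum c_\alpha B_\alpha\Bigr).$$
Since $|YY^*|=|Y^*Y|=\sqrt{h(y)}$, we obtain
$$|G|\le6\sqrt{h(y)}.\tag{B.5}$$

*Step 2: the maximizer.* Let $\Psi$ be an eigenvector of $H$ with eigenvalue $E$. Contracting $\Psi$ bilinearly with $z^{\otimes N}$ gives a nonzero homogeneous polynomial map $\psi:\mathbb C^d\to\mathcal H_{\mathbb C}$ of degree $N$. The eigenvalue equation becomes
$$E\psi(z)=\Bigl(K+\sum_\alpha M_\alpha^2\Bigr)\psi(z)-\frac2N\sum_\alpha M_\alpha\psi'(z)[B_\alpha z]+\frac1{N^2}\sum_\alpha\psi''(z)[B_\alpha z,B_\alpha z].\tag{B.6}$$

Choose $x,y\in\mathbb C^d$ to maximize
$$|\psi(x+y)|^2\exp\bigl(-|x|^2-h(y)\bigr).$$
The maximum exists and is positive. Put $z=x+y$, and scale $\psi$ so that $a=\psi(z)$ is a unit vector. Expand
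$$\chi(v):=e^{-\langle x,v\rangle}\psi(z+v)=a+Rv+\tfrac12Q(v,v)+O(|v|^3).$$
Varying $x$ and $y$ separately gives
$$|\chi(v)|^2\le e^{|v|^2},\qquad|\chi(v)|^2\le\exp\bigl(h(y+v)-h(y)-2\operatorname{Re}\langle x,v\rangle\bigr).$$

The first inequality, at first order, forces $\langle a,Rv\rangle=0$ for all $v$. The second then forces the real derivative of $h$ at $y$ to be $v\mapsto2\operatorname{Re}\langle x,v\rangle$.

Let $\Theta$ be the complex symmetric matrix with $v^\top\Theta v=\langle a,Q(v,v)\rangle$. At second order, the second inequality gives $|Rv|^2+\operatorname{Re}v^\top\Theta v\le v^*Gv$. Multiplying $v$ by a phase, we get
$$|Rv|^2+|v^\top\Theta v|\le v^*Gv.$$
So $R^*R\preceq G$. By Takagi factorization, there is an orthonormal basis $(v_i)$ for which the numbers $v_i^\top\Theta v_i$ are the singular values of $\Theta$. Hence $|\Theta|\le|G|$.

*Step 3: sizes.* We have
$$\psi'(z)[v]=\langle x,v\rangle a+Rv,\qquad\langle a,\psi''(z)[v,v]\rangle=\langle x,v\rangle^2+v^\top\Theta v.$$
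Euler's identity for $\psi$ gives $\langle x,z\rangle=N$. Euler's identity for $h$ gives $\operatorname{Re}\langle x,y\rangle=2h(y)$. Therefore
$$|x|^2+2h(y)=N.$$
By (B.5), $|G|\le5\sqrt N$. The matrix $Z=\mathbf B(z)$ satisfies $\|Z\|_4\le|x|+h(y)^{1/4}\le2\sqrt N$. Consequently
$$|RZ|^2\le|G|\,\|Z\|_4^2\le20N^{3/2},\qquad|\operatorname{tr}Z^\top\Theta Z|\le|\Theta|\,\|Z\|_4^2\le20N^{3/2}.\tag{B.7}$$

Set $\omega_\alpha=\langle x,B_\alpha z\rangle/N$. Since $\langle x,B_\alpha x\rangle$ is real,
$$|\operatorname{Im}\omega|^2\le N^{-2}|Y^*x|^2\le N^{-2}|x|^2\sqrt{h(y)}\le N^{-1/2}.\tag{B.8}$$

*Step 4: the eigenvalue.* Put $\xi_\alpha=\langle a,M_\alpha a\rangle$, which is real, and $s=\sum_\alpha|(M_\alpha-\xi_\alpha)a|^2$. Pair (B.6) with $a$ and use $\langle a,Rv\rangle=0$. This gives
$$E=\langle a,Ka\rangle+s+\sum_\alpha(\omega_\alpha-\xi_\alpha)^2-\frac2N\sum_\alpha\langle(M_\alpha-\xi_\alpha)a,RB_\alpha z\rangle+\frac{\operatorname{tr}Z^\top\Theta Z}{N^2}.$$

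We bound the last three terms.

- The first sum has real part at least $-N^{-1/2}$, by (B.8).
- The next term has modulus at most $2\sqrt s\,|RZ|/N\le s/2+40N^{-1/2}$, by (B.7).
- The last term has modulus at most $20N^{-1/2}$, by (B.7).

Thus $E\ge\langle a,Ka\rangle+s/2-61N^{-1/2}$. Hypothesis (B.4) at $w=\xi$ gives $\langle a,Ka\rangle+s/2\ge0$. ∎

### B.4 Rounding: proof of Proposition 4.3

Normalize so that $\|S\|_\flat\le1$. Let $S_{ij}$ be the matrix of $S(e_i,e_j,\cdot,\cdot)$, and let $B_{ij}$ be its symmetric part. This family is admissible. The first condition follows from $B_{ij}^2\preceq\frac12(S_{ij}S_{ij}^\top+S_{ij}^\top S_{ij})$, and the second from $\|S_{12|34}\|\le1$.

Write $b(u)=(u^\top B_\alpha u)_\alpha$ with $\alpha=(i,j)$. Then $f(u)=\langle b(u),uu^\top\rangle$.

*Step 1: making $b$ concentrated.* We construct squares $\sigma_k$ of elements of $\mathcal P_N$, and vectors $w_k$, with
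$$\sum_k\sigma_k=1,\qquad\sum_k\tilde{\mathbb E}\bigl[\sigma_k|b-w_k|^2\bigr]\le488N^{-1/2}.\tag{B.9}$$

We make two temporary replacements. Replace $\tilde{\mathbb E}$ by its average with the uniform measure. Replace $(B_\alpha)$ by the admissible family consisting of all $B_\alpha/\sqrt2$ and all $e_ie_i^\top/\sqrt2$. Each replacement costs a factor of at most $2$ in (B.9). So it suffices to prove (B.9) with constant $122$, assuming that $\tilde{\mathbb E}$ is positive on nonzero squares and that the family has no common kernel.

Give $\mathcal H=\mathcal P_{N+2}$ the inner product $\tilde{\mathbb E}[aa']$. Define $M_\alpha$ by $\langle a,M_\alpha a'\rangle=\tilde{\mathbb E}[ab_\alpha a']$, which uses degree $2N+6\le4N+4$. For $a\in\mathcal P_N$ we have $M_\alpha a=b_\alpha a$. For a unit vector $a\in\mathcal H$, put
$$\operatorname{var}(a)=\min_w\sum_\alpha|(M_\alpha-w_\alpha)a|^2.$$

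For $\mathbf i\in[d]^N$, let $u^{\mathbf i}=u_{i_1}\cdots u_{i_N}\in\mathcal H$. Consider
$$\Psi=\sum_{\mathbf i}u^{\mathbf i}\otimes e_{i_1}\otimes\dots\otimes e_{i_N},\qquad\varrho=\sum_{\mathbf i}u^{\mathbf i}\otimes u^{\mathbf i}.$$
Then $\Psi$ is a unit vector in $\mathcal H\otimes\operatorname{Sym}^N(\mathbb R^d)$. Viewed as an operator on $\mathcal H$, $\varrho$ is positive semidefinite with trace one.

Each of $M_\alpha^2\otimes I$, $M_\alpha\otimes B_\alpha^{(i)}$ and $I\otimes B_\alpha^{(i)}B_\alpha^{(j)}$ (with $i\ne j$) has expectation $\tilde{\mathbb E}b_\alpha^2$ in $\Psi$. Hence
$$\langle\Psi,H\Psi\rangle=\operatorname{tr}K\varrho-N^{-1}\tilde{\mathbb E}|b|^2.$$
By Lemma B.1, every $K$ satisfying (B.4) therefore has $\operatorname{tr}K\varrho\ge-61N^{-1/2}$.

We claim that $(\varrho,61N^{-1/2})$ lies in the closed convex set
$$\operatorname{conv}\bigl\{(a\otimes a,\tfrac12\operatorname{var}(a)):|a|=1\bigr\}+\{0\}\times[0,\infty).$$
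Suppose not, and take a strictly separating functional that is smaller at the point than on the set. Its coefficient on the last coordinate is nonnegative. That coefficient is nonzero, because $\varrho$ is a convex combination of operators $a\otimes a$. Scale it to $1$ and absorb the separating constant into a multiple of the identity. We obtain $K$ with $\langle a,Ka\rangle+\frac12\operatorname{var}(a)\ge0$ for all unit $a$, and with $\operatorname{tr}K\varrho<-61N^{-1/2}$. The first property is (B.4), so this is a contradiction.

Thus $\varrho=\sum\pi_k\,a_k\otimes a_k$, with $\pi_k>0$, unit vectors $a_k$, and $\sum\pi_k\operatorname{var}(a_k)\le122N^{-1/2}$. Each $a_k$ lies in the range of $\varrho$, hence in $\mathcal P_N$. So $\operatorname{var}(a_k)=\tilde{\mathbb E}[a_k^2|b-w_k|^2]$ for some $w_k$. Evaluating the tensor $\varrho$ at $(u,u)$ gives $\sum\pi_ka_k(u)^2=|u|^{2N}=1$. Taking $\sigma_k=\pi_ka_k^2$ proves (B.9).

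*Step 2: making the covariance small.* We return to the original $\tilde{\mathbb E}$ and $b$. For a piece $\sigma$ of positive mass $\tilde{\mathbb E}\sigma$, put $\tilde{\mathbb E}_\sigma g=\tilde{\mathbb E}[\sigma g]/\tilde{\mathbb E}\sigma$. Let $m_\sigma$ and $\Omega_\sigma$ be the mean and covariance of $u$ under $\tilde{\mathbb E}_\sigma$.

Pieces of zero mass contribute nothing on $\mathcal P_4$ and can be ignored. The reason is that, for $g\in\mathcal P_4$ and large $c$, both $c\pm g$ are sums of squares of elements of $\mathcal P_2$.

In one round, we split every piece with $\Omega_\sigma\ne0$ into the two pieces
$$\sigma\cdot\frac{|u\pm v|^2}4=\sigma\cdot\frac{1\pm\langle v,u\rangle}2,$$
where $v$ is a top unit eigenvector of $\Omega_\sigma$. Put $\theta=\langle v,m_\sigma\rangle$, so that $\theta^2\le1-\|\Omega_\sigma\|<1$. The new pieces have relative masses $(1\pm\theta)/2$ and means $m_\sigma\pm\Omega_\sigma v/(1\pm\theta)$. The average squared norm of the mean therefore increases by
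$$\frac{|\Omega_\sigma v|^2}{1-\theta^2}\ge\|\Omega_\sigma\|^2.$$

Let $\mathbb E$ denote the average over pieces, weighted by mass. Since $0\le\mathbb E|m_\sigma|^2\le1$, after some number of rounds less than $N$ we have $\mathbb E\|\Omega_\sigma\|^2\le1/N$. We stop there.

The pieces are now sums of squares of degree at most $4N$, so each $\tilde{\mathbb E}_\sigma$ is a pseudo-expectation of degree $4$. As $\operatorname{tr}\Omega_\sigma\le1$, we have
$$\mathbb E|\Omega_\sigma|^2\le\mathbb E\|\Omega_\sigma\|\le N^{-1/2}.$$
Inequality (B.9) still holds when each piece inherits the vector $w_\sigma$ of its parent.

*Step 3: conclusion.* Let $m=m_\sigma$. Then $|m|\le1$ and $\mathbb Emm^\top\preceq\tilde{\mathbb E}uu^\top$. We have $\tilde{\mathbb E}_\sigma b=b(m)+(\langle B_\alpha,\Omega_\sigma\rangle)_\alpha$, and the mean minimizes the mean squared distance. So admissibility gives
$$\tilde{\mathbb E}_\sigma|b-b(m)|^2\le\tilde{\mathbb E}_\sigma|b-w_\sigma|^2+|\Omega_\sigma|^2.$$
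Moreover $|b(m)|\le1$, and
$$\tilde{\mathbb E}_\sigma f-f(m)=\tilde{\mathbb E}_\sigma\langle b(u)-b(m),uu^\top\rangle+\langle b(m),\Omega_\sigma\rangle.$$
Averaging and applying Cauchy–Schwarz yields
$$|\tilde{\mathbb E}f-\mathbb Ef(m)|\le(\sqrt{489}+1)N^{-1/4}\le24N^{-1/4}.\qquad∎$$

### B.5 Proof of Theorem 3.2

If $p\ne0$ then $\lambda\ge p_{\max}>0$, so we may take $\lambda=1$. By Lemma 2.2, we must show
$$-\varepsilon_D\le\tilde{\mathbb E}p\le p_{\max}+\varepsilon_D$$
for every pseudo-expectation of degree $D$.

Lemma 4.1(a) shows that $|u|^4\pm p$ are sums of squares, so $|\tilde{\mathbb E}p|\le1$. This settles the case $\varepsilon_D=1$. We may therefore assume $D\ge8$ and put $N=\lfloor D/4\rfloor-1$. By mixing in a small multiple of the uniform measure and passing to the limit, we may also assume that $\rho=\tilde{\mathbb E}uu^\top$ is positive definite.

*Step 1: scales.* For $j\ge0$, let $\Pi_j$ be the spectral projection of $\rho$ for $(2^{-j-1},2^{-j}]$, and put $\mu_j=\operatorname{tr}\rho\Pi_j$. Then
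$$\sum_j\mu_j=1,\qquad\operatorname{rank}\Pi_j\le2^{j+1}\mu_j.$$

Let $J=(j_1\le j_2\le j_3\le j_4)$ range over tuples whose four projections are nonzero. For a given $J$, write $v_s=\Pi_{j_s}u$ and $p_J(u)=T(v_1,v_2,v_3,v_4)$. By symmetry, $p=\sum_Jc_Jp_J$ with $1\le c_J\le24$. Put
$$\mu_J=\sum_s\mu_{j_s},\qquad\bar j=\tfrac14\sum_sj_s,\qquad\ell(J)=j_4-j_1.$$

The *shape* of $J$ is $(j_2-j_1,\,j_3-j_1,\,j_4-j_1)$. At most $(\ell+1)^2$ shapes have $\ell(J)=\ell$. The sum of $\mu_J$ over all $J$ of one shape is at most $4$.

*Step 2: one block.* Let $\mathcal L$ be either $\tilde{\mathbb E}$, or expectation under any law on the unit ball whose second-moment matrix is at most $\rho$. In both cases, Cauchy–Schwarz holds for vector-valued polynomials of degree at most $3$. We also have
$$\mathcal L|\Pi_ju|^2\le\mu_j,\qquad\mathcal L|M\Pi_ju|^2\le2^{-j}|M|^2,\qquad\mathcal L\bigl(|g|^2|Au|^2\bigr)\le\mathcal L|g|^2\tag{B.10}$$
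for every matrix $M$, every contraction $A$, and every $g$ of degree at most $2$.

Apply Lemma 4.2 to the ranges of $\Pi_{j_1},\dots,\Pi_{j_4}$, with parameter $\tau$. Call the resulting tensor $S_J$ and its quartic $f_J$. Here $\nu\le2^{\bar j+1}\mu_J$. We have
$$p_J-f_J=T\bigl(v_1,v_2,(I-A_3)v_3,v_4\bigr)+T\bigl(v_1,v_2,A_3v_3,(I-A_4)v_4\bigr).$$
Apply Cauchy–Schwarz across $12|34$. Using $\|T_{12|34}\|\le1$, (B.10) and $j_3\le j_4$, we get
$$|\mathcal L(p_J-f_J)|\le2\sqrt{\mu_J}\,\sqrt{2^{-j_3}\cdot54\nu/\tau}\le21\,\mu_J\,2^{(\bar j-j_3)/2}\,\tau^{-1/2}.\tag{B.11}$$
Cauchy–Schwarz across $123|4$ gives
$$|\mathcal Lf_J|\le\sqrt{\mu_J}\,\sqrt{2^{-j_4}|S_J|^2}\le11\,\mu_J\,2^{(\bar j-j_4)/2}\,\tau^{1/2}.\tag{B.12}$$

*Step 3: summing the blocks.* Fix an integer $L\ge0$.

If $\ell(J)>L$, choose $\tau=2^{(j_4-j_3)/2}$. Adding (B.11) and (B.12) gives
$$|\mathcal Lp_J|\le32\,\mu_J\,2^{(j_1+j_2-j_3-j_4)/8}\le32\,\mu_J\,2^{-\ell(J)/8}.$$

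If $\ell(J)\le L$, choose $\tau=2^{L/2}$. Since $\bar j-j_3\le L/4$, (B.11) gives
$$|\mathcal L(p_J-f_J)|\le21\,\mu_J\,2^{-L/8}.$$

Let $S=\sum_{\ell(J)\le L}c_JS_J$, and let $f$ be its quartic. Summing over shapes yields
$$|\mathcal L(p-f)|\le C(L+1)^3\,2^{-L/8}.\tag{B.13}$$
The tensor $S$ depends only on $p$, $\rho$ and $L$. So (B.13) holds with the same $f$ for every $\mathcal L$ allowed in Step 2.

Distinct blocks of one shape are supported on orthogonal subspaces in each of the four slots. Every flattening of their sum is therefore block diagonal. There are at most $(L+1)^3$ shapes with $\ell\le L$, so
$$\|S\|_\flat\le24(L+1)^3\,2^{L/2}.$$

*Step 4: rounding.* Apply Proposition 4.3 to $S$, obtaining a random vector $m$. Its law is one of those allowed in Step 2. Using (B.13) once for $\tilde{\mathbb E}$ and once for this law, we get
$$|\tilde{\mathbb E}p-\mathbb Ep(m)|\le C(L+1)^3\bigl(2^{-L/8}+2^{L/2}N^{-1/4}\bigr).$$
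Take $L=\lfloor\frac25\log_2N\rfloor$. The right side is then at most $C(1+\log N)^3N^{-1/20}\le C_0D^{-1/21}$. Since $|m|\le1$, we have $0\le p(m)\le p_{\max}$, and the theorem follows. ∎

### B.6 Proof of Theorem 3.1

**Part (I).** Take $X$ isotropic and $\kappa=\kappa(X)$. The form $p=\kappa|u|^4-\mathbb E\langle u,X\rangle^4$ is nonnegative. For symmetric $A$,
$$\begin{aligned}\langle A,T[A]\rangle&=\frac\kappa3\bigl((\operatorname{tr}A)^2+2|A|^2\bigr)-\mathbb E(X^\top AX)^2\\&=\frac{\kappa-3}3(\operatorname{tr}A)^2+\frac{2\kappa}3|A|^2-\operatorname{Var}(X^\top AX).\end{aligned}\tag{B.14}$$
Hence $\lambda(p)\le\frac13(2\kappa+(\kappa-3)_+d)$, and Theorem 3.2 gives (I). Taking $A=I$ and using (B.1) also gives the bound $\kappa\ge3d/(d+2)$ quoted in Section 3.

**A quartic with no proof of degree $D$.** We follow Reznick (2005). Let $h$ be the form of Fact A.1, and put $h_t(u)=h(u_1,tu_2,tu_3,tu_4)$. Suppose that $|u|^{D-4}h_t$ is a sum of squares for every $t>0$. After rescaling the variables, so is
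$$\bigl(u_1^2+t^{-2}(u_2^2+u_3^2+u_4^2)\bigr)^{D/2-2}\,h.$$
Letting $t\to\infty$ shows that $u_1^{D-4}h$ is a sum of squares.

If a sum of squares vanishes on $\{u_1=0\}$, then each polynomial being squared is divisible by $u_1$. Cancelling repeatedly shows that $h$ is a sum of squares, a contradiction. So we can fix $t$ for which $|u|^{D-4}h_t$ is not a sum of squares.

**Part (III).** The vectors of moments of orders $1$ to $4$ of laws on $\mathbb R^4$ form a convex set. The standard Gaussian gives an interior point, since a supporting hyperplane there would be a nonzero nonnegative polynomial with Gaussian mean zero. So, for small $\delta>0$, some centered isotropic $X$ has
$$\mathbb E\langle u,X\rangle^4=3|u|^4-\delta h_t(u).$$
Then $\kappa(X)\le3<\kappa_D(X)$.

**Part (II).** The form $|u|^4=\frac13\mathbb E\langle g,u\rangle^4$, with $g$ standard Gaussian, is interior to the cone generated by fourth powers of linear forms. Indeed, a functional that is nonnegative on this cone and zero at $|u|^4$ vanishes on all fourth powers, and these span the quartics.

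Hence, for large $c$, the form $c|u|^4-h_t$ is a sum of fourth powers. Rescale it to a form $F=\sum_i\langle a_i,u\rangle^4$ with $F_{\max}=1$. By Lemma 2.2, some pseudo-expectation of degree $D$ has $\tilde{\mathbb E}h_t<0$. Since $h_t\ge0$, this gives $\theta:=\tilde{\mathbb E}F>1$.

Suppose $F'=\sum_j\langle a'_j,v\rangle^4$ is another such form with $F'_{\max}\le1$. For a matrix $U$ with columns $U_k$, Cauchy–Schwarz gives
$$\sum_{i,j}(a_i^\top Ua'_j)^4\le\sum_i|U^\top a_i|^4=\sum_{k,l}\sum_i\langle a_i,U_k\rangle^2\langle a_i,U_l\rangle^2\le\sum_{k,l}|U_k|^2|U_l|^2=|U|^4.$$
By induction, the form $F_n(U)=\sum\langle a_{i_1}\otimes\dots\otimes a_{i_n},U\rangle^4$ on $\mathbb R^d$, where $d=4^n$, is at most $1$ on the sphere.

The functional $g\mapsto\tilde{\mathbb E}^{\otimes n}g(u^{(1)}\otimes\dots\otimes u^{(n)})$ is a pseudo-expectation of degree $D$, because tensor products of positive semidefinite moment matrices are positive semidefinite. It gives $F_n$ the value $\theta^n=d^{c_D}$, where $c_D=\log_4\theta>0$.

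Put $\delta=\min\{\kappa-3,1\}$. Choose a symmetric, finitely supported $Y$ with $\mathbb E\langle u,Y\rangle^4=\delta F_n(u)$. By Jensen's inequality, its covariance satisfies $\Sigma_Y\preceq I$. Let $X=Y+G$, where $G\sim N(0,I-\Sigma_Y)$ is independent of $Y$. Then $X$ is isotropic, and
$$\mathbb E\langle u,X\rangle^4=\mathbb E\langle u,Y\rangle^4+3\bigl(|u|^4-(u^\top\Sigma_Yu)^2\bigr).\tag{B.15}$$
The last term is at most $3|u|^4$. It is also a product of two nonnegative quadratic forms, hence a sum of squares. Therefore $\kappa(X)\le3+\delta\le\kappa$ and $\kappa_D(X)\ge\delta d^{c_D}$. ∎

### B.7 Applications, proved

*Corollary 5.1.* On the sphere, $\mathbb Eq(\langle u,X\rangle)=q_0+q_2+q_4\mathbb E\langle u,X\rangle^4$. Apply Theorem 3.1(I) and Lemma 2.2. ∎

*Corollary 5.2.* The form $p=3|u|^4-\mathbb E\langle u,X\rangle^4$ is nonnegative. Identity (B.14) with $\kappa=3$ reads
$$\langle A,T[A]\rangle=2|A|^2-\operatorname{Var}(X^\top AX).$$
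So $\lambda(p)\le2$, and Lemma 4.1(a) gives $\langle A,T[A]\rangle\ge-2|A|^2$. ∎

*Corollary 5.3.* For (i), choose $D$ with $2\varepsilon_D\le\eta/2$, and compute $\kappa_D(X)$ to accuracy $\eta/8$ using Fact A.2. Its value is at most $3+\eta/2$ in the first case and at least $3+\eta$ in the second.

For (ii), take a rational matrix with rows $a_1,\dots,a_n$ and a rational $t>0$. Let $Y$ be uniform on the vectors $\pm ta_i$. Put
$$\beta=\max_{|u|=1}\mathbb E\langle u,Y\rangle^4,\qquad\delta=\min\{\kappa-3,1\}.$$
If $\Sigma_Y\not\preceq I$, which can be checked in polynomial time, then $\beta>1\ge\delta$. Otherwise (B.15) gives the rational moment tensor of an isotropic $X$ with $\beta\le\kappa(X)\le3+\beta$.

An algorithm as in (ii) would therefore distinguish $\beta\le\delta$ from $\beta\ge M$. Letting $t$ run over polynomially many powers of $2$ would approximate the $2\to4$ norm within a constant factor. This contradicts Fact A.2. ∎

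*Corollary 5.4.* The catalecticant of $\sum_i\langle a_i,u\rangle^4$ has the same nonzero spectrum as the Gram matrix of the $a_ia_i^\top$, which is $(\langle a_i,a_j\rangle^2)_{ij}$. Schur's inequality for entrywise products of positive semidefinite matrices bounds its norm by $\|A\|^2\max_i|a_i|^2$. Apply the second assertion of Theorem 3.2. ∎
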